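\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\inte}{int}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\xn}{\bar{\boldsymbol{x}}_n}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A short proof of the inverse Sanov theorem\\ for exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the large deviation principle (LDP) of Macci and Piccioni (2021) for posterior distributions in a possibly misspecified exponential family. The normalized log-likelihood, suitably shifted, converges with a \emph{relative} error that is uniformly small on the whole parameter space, and both large deviation bounds are read off from this one estimate. No convex analysis is used. The argument gives the exact exponential rate of every Borel set and, for non regular families, a necessary and sufficient condition for the LDP to hold with the expected rate function.
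\end{abstract}

\section{Introduction}

Probability measures $\phi_n$, $n\in\mathbb{N}$, on a topological space $\mathcal{X}$ are said to obey the \emph{Large Deviation Principle} (LDP) with a lower semi-continuous rate function $I:\mathcal{X}\to[0,+\infty]$ when, for all Borel sets $A$,
$$
-\inf_{\inte(A)}I\leq\liminf_{n\to\infty}\frac1n\ln\phi_n(A)\leq\limsup_{n\to\infty}\frac1n\ln\phi_n(A)\leq-\inf_{\bar A}I .
$$
One calls $I$ \emph{good} if the sets $\{I\leq b\}$, $b\in\R$, are compact (see Dembo and Zeitouni, 1998). The rates considered here come from the Kullback-Leibler (KL) divergence $D(P\|Q)$, which is $\int\ln(dP/dQ)\,dP$ if $P\ll Q$ and $+\infty$ otherwise.

For i.i.d.\ samples from a law $p_0$ on a finite set, the Sanov theorem gives an LDP for the empirical distribution, with rate $D(\cdot\|p_0)$. Ganesh and O'Connell (1999) showed that the posterior distributions obey an LDP with the reversed rate $D(p_0\|\cdot)$ on the support of the prior, provided this support contains $p_0$. Macci and Piccioni (2021) proved such an \emph{inverse Sanov theorem} for an arbitrary prior on a regular exponential family. They allow \emph{misspecification}, that is, a true parameter outside the support of the prior.

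The purpose of this note is to simplify the proof of their theorem. The difficulty is that, on an unbounded parameter set, the normalized log-likelihood need not converge uniformly. Macci and Piccioni obtain the upper bound from the continuity of constrained convex conjugates of the cumulant generating function, and the lower bound from a separate local argument. We observe instead that the convergence \emph{is} uniform once the error is measured relative to one plus the KL divergence. This needs only the inequality $|u|\leq u+e^{-u}$ and the boundedness of linear maps in finite dimension, and it gives the two bounds together.

The ingredients have a history. Bounds on the mean absolute log-likelihood ratio in terms of the KL divergence go back to Pinsker (1964); see also Barron (1986). The linear growth of the divergence, which we deduce from such a bound, is a form of the classical boundedness of likelihood level sets (Barndorff-Nielsen, 1978, Section 9.3). Our last step is the usual proof that $L^n$ norms tend to the $L^\infty$ norm. That device was applied to posteriors under incorrect models by Berk (1966), and Berk (1970) went on to study exponential models and large deviations of posterior odds. Posterior rates written as essential infima also appear, under sieve assumptions, in Theorem 4 of Shalizi (2009); see however Mildner (2026) for objections to that paper. We use no result from these works. Our contribution is the short route through the relative error estimate \eqref{relative}.

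Section \ref{sec:main} contains the theorem and its complete proof. Section \ref{sec:general} applies the same argument to non regular families.

\section{The main result}\label{sec:main}

Let $\lambda$ be a $\sigma$-finite Borel measure on $\R^d$ that is not concentrated on an affine hyperplane, and put
$$
\kappa(\bt)=\ln\int e^{\bt\cdot\bx}\lambda(d\bx),\qquad
\Theta_0=\{\bt\in\R^d:\kappa(\bt)<\infty\},\qquad
\ell(\bt;\bx)=\bt\cdot\bx-\kappa(\bt).
$$
The \emph{full natural exponential family} generated by $\lambda$ consists of the laws $P_{\bt}(d\bx)=e^{\ell(\bt;\bx)}\lambda(d\bx)$, $\bt\in\Theta_0$. In this section it is \emph{regular}, which means that $\Theta_0$ is open. We need just one standard fact, obtained by differentiating under the integral sign (Brown, 1986, Chapter 2): at interior points $\bt$ of $\Theta_0$ the function $\kappa$ is differentiable, and $P_{\bt}$ has the finite mean $\nabla\kappa(\bt)$. We abbreviate $D(P_{\bt_0}\|P_{\bt})$ to $D(\bt_0\|\bt)$.

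Let the \emph{prior} $\nu$ be any probability measure on $\Theta_0$, and let $\Theta$ be its support in the relative topology of $\Theta_0$. Given the sample mean $\xn$, the \emph{posterior} probability of a Borel set $A\subset\Theta$ is
\begin{equation}\label{bayes}
\pi_n(A|\xn)=\frac{\int_A e^{n\ell(\bt;\xn)}\nu(d\bt)}{\int_\Theta e^{n\ell(\bt;\xn)}\nu(d\bt)}.
\end{equation}
Any minimizer of $D(\bt_0\|\cdot)$ over $\Theta$ is called an \emph{$m$-projection} of $\bt_0$ and is denoted by $\Pi_\Theta(\bt_0)$. The proof below also shows that a minimizer exists and that \eqref{bayes} is well defined for large $n$.

\begin{theorem}[Macci and Piccioni, 2021, Theorem 2.1]\label{main}
Suppose that $\xn\to\bmu_0=\nabla\kappa(\bt_0)$ for some $\bt_0\in\Theta_0$. Then the posteriors $\pi_n(\cdot|\xn)$ obey the LDP on $\Theta$ with the good rate function
\begin{equation}\label{rate}
J(\bt)=D(\bt_0\|\bt)-D(\bt_0\|\Pi_\Theta(\bt_0)).
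\end{equation}
\end{theorem}

The proof rests on one lemma, about the function $H(\bt)=1+D(\bt_0\|\bt)$.

\begin{lemma}\label{growth}
There is a constant $C>0$ such that $|\bt-\bt_0|\leq C\,H(\bt)$ for all $\bt\in\Theta_0$.
\end{lemma}

\begin{proof}
The log-likelihood ratio $f_{\bt}(\bx)=\ell(\bt_0;\bx)-\ell(\bt;\bx)$ is an affine function of $\bx$ with gradient $\bt_0-\bt$. Since $2v\leq e^v$ for $v\geq0$, we have $|u|\leq u+e^{-u}$ for all real $u$, and so
$$
\int|f_{\bt}|\,dP_{\bt_0}\leq\int f_{\bt}\,dP_{\bt_0}+\int e^{-f_{\bt}}\,dP_{\bt_0}=D(\bt_0\|\bt)+1=H(\bt).
$$
The law $P_{\bt_0}$ has a finite mean and, like $\lambda$, is not concentrated on a hyperplane. Hence $\int|f|\,dP_{\bt_0}$ is a norm on the finite-dimensional space of affine functions $f$ on $\R^d$. Take for $C$ the operator norm of the linear map $f\mapsto\nabla f$.
\end{proof}

\paragraph{Proof of Theorem \ref{main}.}
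As $f_{\bt}$ is affine, $H(\bt)=1+f_{\bt}(\bmu_0)$. In particular $H$ differs from $\kappa$ by an affine function of $\bt$. Put $H_n(\bt)=1+f_{\bt}(\xn)$ and $\varepsilon_n=C|\xn-\bmu_0|$, so that $\varepsilon_n\to0$. By the lemma,
\begin{equation}\label{relative}
|H_n(\bt)-H(\bt)|=|(\bt-\bt_0)\cdot(\xn-\bmu_0)|\leq\varepsilon_nH(\bt)\qquad\mbox{for all }\bt\in\Theta_0 .
\end{equation}
Factors that do not depend on $\bt$ cancel in \eqref{bayes}, so $\pi_n(A|\xn)=Z_n(A)/Z_n(\Theta)$ with $Z_n(A)=\int_Ae^{-nH_n}d\nu$. Let $h(A)$ be the $\nu$-essential infimum of $H$ on $A$. If $\nu(A)>0$, $b>h(A)$ and $\varepsilon_n<1$, then \eqref{relative} gives
$$
0<\nu(A\cap\{H<b\})\,e^{-n(1+\varepsilon_n)b}\leq Z_n(A)\leq e^{-n(1-\varepsilon_n)h(A)}.
$$
Letting $n\to\infty$ and then $b\downarrow h(A)$, we get $n^{-1}\ln Z_n(A)\to-h(A)$. This is trivially true as well if $\nu(A)=0$, when $h(A)=+\infty$. Thus, for every Borel set $A\subset\Theta$,
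\begin{equation}\label{limit}
\lim_{n\to\infty}\frac1n\ln\pi_n(A|\xn)=h(\Theta)-h(A).
\end{equation}
Moreover, with interior and closure taken in $\Theta$,
$$
\inf_{\bar A}H\leq h(A)\leq\inf_{\inte(A)}H ,
$$
because $\inte(A)\cap\{H<b\}$ is open in the support of $\nu$, and so has positive mass unless it is empty. In particular $h(\Theta)=\inf_\Theta H$, and \eqref{limit} yields both bounds of the LDP with $J=H-\inf_\Theta H$.

Finally, $\kappa$ is lower semi-continuous on $\R^d$ by Fatou's lemma, so each set $\{\bt\in\Theta_0:H(\bt)\leq b\}$ is closed in $\R^d$. By Lemma \ref{growth} it is compact, and so is its intersection with the relatively closed set $\Theta$. Hence $J$ is good and $\inf_\Theta H$ is attained, which gives \eqref{rate}.\qed

\bigskip
The limit \eqref{limit} says more than the LDP, since it applies also to sets for which the two large deviation bounds differ. We restate it in terms of $J$; essential extrema always refer to $\nu$.

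\begin{corollary}
In the setting of Theorem \ref{main}, every Borel set $A\subset\Theta$ satisfies
\begin{equation}\label{exact}
\lim_{n\to\infty}\frac1n\ln\pi_n(A|\xn)=-\essinf_A J .
\end{equation}
\end{corollary}

\begin{example}\rm
The Gaussian location family shows why the error has to be measured in relative terms. Let $P_\theta=N(\theta,1)$ and $\theta_0=0$. Then $H(\theta)=1+\theta^2/2$ and $H_n(\theta)-H(\theta)=-\theta\bar x_n$. The supremum of $|H_n-H|$ is infinite whenever $\bar x_n\neq0$, while the supremum of $|H_n-H|/H$ is $|\bar x_n|/\sqrt2$.
\end{example}

\section{LDP's for posteriors in non regular families}\label{sec:general}

We now drop the assumption that $\Theta_0$ is open, and we let $\Theta$ be any Borel subset of $\Theta_0$ with $\nu(\Theta)=1$. This is the situation of Theorem 5.1 in Macci and Piccioni (2021). Write $C(\lambda)$ for the closed convex hull of the support of $\lambda$. An interior point of $C(\lambda)$ need not be the mean of any $P_{\bt_0}$, so we express the rate through the log-likelihood.

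\begin{theorem}\label{general}
Suppose that $\xn\to\bmu_0\in\inte(C(\lambda))$, and set
$$
J(\bt)=\esssup_\Theta\ell(\cdot\,;\bmu_0)-\ell(\bt;\bmu_0),\qquad\bt\in\Theta .
$$
\begin{itemize}
\item[a.] The limit \eqref{exact} holds for every Borel set $A\subset\Theta$.
\item[b.] The posteriors obey the LDP on $\Theta$ with rate function $J$ if and only if, for all $\bt\in\Theta$ and $\delta>0$,
\begin{equation}\label{mass}
\nu\big(\{\bt'\in\Theta:\ |\bt'-\bt|<\delta,\ \kappa(\bt')<\kappa(\bt)+\delta\}\big)>0 .
\end{equation}
\item[c.] If $\Theta$ is relatively closed in $\Theta_0$, then $J$ has compact sub-level sets.
\end{itemize}
\end{theorem}

Before the proof, we compare this with the sufficient conditions of Macci and Piccioni. Let $\Theta$ be contained in the support of $\nu$, as they assume. Then \eqref{mass} holds at points of $\Theta\cap\inte(\Theta_0)$, by continuity of $\kappa$. It passes to any limit $\bt$ of such points $\bt_k$ with $\kappa(\bt_k)\to\kappa(\bt)$. This covers their \emph{continuity points}, if one understands, as their proof does, that an approximating sequence exists. In the same way, their assumption on the $m$-projection makes the essential supremum in $J$ equal to the maximum over the support of $\nu$.

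\begin{proof}
We first find a substitute for $P_{\bt_0}$. Since $\Theta_0\neq\emptyset$, the measure $\lambda$ is finite on bounded sets. Let $\mathcal{Q}$ be the convex set of probability measures that have bounded support and a bounded $\lambda$-density, and are not concentrated on a hyperplane. It contains the normalized restriction $Q_0$ of $\lambda$ to a large ball. It also contains every proper mixture of $Q_0$ with the normalized restriction of $\lambda$ to a small ball centred in the support of $\lambda$. Hence the means of the elements of $\mathcal{Q}$ form a convex set whose closure contains that support, and therefore contains $C(\lambda)$. A convex subset of $\R^d$ has the same interior as its closure (Rockafellar, 1970, Theorem 6.3), so some $Q\in\mathcal{Q}$ has mean $\bmu_0$.

Let $c$ be an upper bound for $dQ/d\lambda$, and redefine $H=c-\ell(\cdot\,;\bmu_0)$ and $H_n=c-\ell(\cdot\,;\xn)$. The inequality $|u|\leq u+e^{-u}$ gives
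$$
\int|\ell(\bt;\bx)|\,Q(d\bx)\leq-\ell(\bt;\bmu_0)+c\int e^{\ell(\bt;\bx)}\lambda(d\bx)=H(\bt),\qquad\bt\in\Theta_0 .
$$
As in Lemma \ref{growth}, it follows that $|\bt|\leq C\,H(\bt)$ for some constant $C$. Thus $|H_n-H|\leq\varepsilon_nH$, with $\varepsilon_n=C|\xn-\bmu_0|$. The derivation of \eqref{limit} from this estimate is unchanged, and $J=H-h(\Theta)$. This proves a., and c. follows as in the last paragraph of the proof of Theorem \ref{main}.

By a., the upper bound of the LDP always holds. The lower bound holds if and only if $h(O)\leq H(\bt)$ whenever $O$ is open in $\Theta$ and $\bt\in O$. This says that $\nu(O\cap\{H<H(\bt)+\delta\})>0$ for all such $O$ and $\bt$ and all $\delta>0$, which is equivalent to \eqref{mass} because $H-\kappa$ is continuous. In that case the choice $O=\Theta$ shows that $J\geq0$. Since $J$ is lower semi-continuous along with $\kappa$, it is a rate function, and b. is proved.
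\end{proof}

\end{document}
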